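# How Many Prior Users Does Efficient Personalization Need? Latent Contextual Bandits with User-Specific Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent contextual bandits aim to serve a new user with regret $O(\sqrt{KL\ln N})$, for $K$ arms, $L$ interactions and $N$ latent classes, whatever the feature dimension $d$. We study how close efficient algorithms can come when each user has their own context distribution and the classes need not be separated or identifiable.

For each fixed $m$, we give a polynomial-time algorithm with regret $O(\sqrt{KLN^{1/m}})$ per user after about $d^m(KL)^{O(m)}$ users. It assumes bounded mean rewards, i.i.d. classes, contexts that are i.i.d. within a session, and a known symmetric noise law with bounded moments. Under the planted satisfiability conjecture of Feldman, Perkins and Vempala, this rate is optimal for two arms and Laplace noise whenever there are $d^\alpha$ users with $m<\alpha<m+1$. An unconditional statistical query lower bound also covers Gaussian noise.

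A second algorithm allows adversarial contexts and classes with bounded rewards. Its rate in $L$ is worse, but for fixed $m$ and $K$ it reaches constant accuracy after $O(N^{1/m})$ interactions per user. This is again optimal under the conjecture.

## 1 Introduction

A recommender that meets a new user has little time to learn about them, but it has usually served many users before. A single shared model ignores differences between users. A separate linear bandit for each user [Li et al., 2010] pays for all $d$ features every time. Zhou and Brunskill [2016] proposed a middle course, in which every user belongs to one of $N$ latent classes. Their algorithm, LCB, learns the classes from prior users and has regret $O(\sqrt{KL\ln N})$ per new user.

That guarantee rests on Spectral Experts [Chaganty and Liang, 2013], which needs linearly independent class vectors and i.i.d. features with nondegenerate higher moments. These conditions can fail, particularly when features describe the user as well as the item. They are not needed statistically. For bounded rewards, SquareCB [Foster and Rakhlin, 2020] with exhaustive regression over class vectors and class assignments reaches the same rate after $\tilde O(Nd)$ users, in exponential time. It was unclear whether an efficient algorithm can keep the logarithmic dependence on $N$.

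Known efficient methods either give up that dependence or restrict the instance. CLUB [Gentile et al., 2014] needs separated classes and enough data to estimate each user individually. Low-rank methods [Hu et al., 2021; Duong et al., 2024] pay polynomially in the rank, which can be $N$.

The closest results concern mixed linear regression with small batches. Kong et al. [2020] use sum-of-squares to reach batch size $N^{O(1/m)}$, for isotropic Gaussian features and separated classes. Jain et al. [2023] remove separation with batch size $\tilde O(\sqrt N)$ and well-conditioned features. Diakonikolas et al. [2025] use higher moments in the list-decodable setting, under moment conditions on the features. None of these allows an arbitrary feature distribution for each user. In other settings, Kwon et al. [2022] learn Bayes-optimal policies for non-contextual latent bandits, and Assos et al. [2026] give a conditional computational gap for tracking a few points in online convex optimization.

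In this paper we show that **an efficient algorithm can replace $N$ by $N^{1/m}$ using about $d^m$ users and, conjecturally, cannot do better with $d^{m+1-\epsilon}$ users.**

- Theorem 1 gives the algorithm for i.i.d. classes, contexts that are i.i.d. within a session, and known symmetric noise. With Gaussian noise and $m=\lceil\ln N\rceil$, it attains the LCB rate in quasi-polynomial time, with no separation, rank or conditioning assumption.
- Theorem 2 treats adversarial, interleaved users with bounded rewards, at the cost of a rate $L^{3/4}$.
- Theorem 3 gives the lower bound for two arms. It holds for all polynomial-time algorithms under a published conjecture, with Laplace noise or binary rewards. It holds unconditionally for statistical query algorithms, also with Gaussian noise.

Our algorithms never recover the classes. The first uses only the fact that their $m$-th tensor powers span at most $N$ dimensions. Diakonikolas and Kane [2020] used this fact to build covers of size exponential in $N^{1/m}$. We turn it into a polynomial-size semidefinite program with a fast estimation rate.

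## 2 Our Approach

### 2.1 Problem Formulation

There are $N\ge2$ unknown vectors $\beta_1,\dots,\beta_N\in\mathbb R^d$ of norm at most $B$. User $u\in[U]$ has a hidden class $c_u$ and stays for $T_u\le L$ rounds. Let $T=\sum_uT_u$.

In each round the learner sees the user's identity and a *context*, consisting of $K\ge2$ vectors of norm at most 1. It pulls one vector $x$ and receives a reward with mean $\beta_{c_u}^\top x$. We assume $|\beta_h^\top x|\le1$ for every class $h$ and every offered $x$. The regret $\mathrm{Reg}$ is the sum, over all rounds, of the best offered mean minus the pulled mean. The learner knows $N$, $L$ and $B$, and chooses an integer $m\ge1$.

**Stochastic setting.** Users come one after another, with the $T_u$ fixed in advance. An adversary who has seen the earlier sessions picks any distribution $\mathcal D_u$ over contexts. Then $c_u$ is drawn independently from a fixed unknown distribution $\pi$, and the contexts are drawn i.i.d. from $\mathcal D_u$. The reward noise $\varepsilon$ is independent and has a known symmetric law with
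$$\mathbb E\varepsilon^{2j}\le(2j-1)!!\,\sigma^{2j}\qquad(j\le2m),$$
where $\sigma\ge1$. Standard Gaussian noise has $\sigma=1$. Laplace noise, with density $\frac12e^{-|t|}$, has $\sigma^2=4m$.

**Adversarial setting.** An adaptive adversary chooses the order of visits, the contexts, and each user's class at their first visit. Rewards are arbitrary variables in $[-1,1]$ with the stated conditional mean.

Running times count operations on real numbers. The letter $C$ denotes absolute constants.

Both algorithms use inverse gap weighting [Abe and Long, 1999], written $\mathrm{IGW}(\hat f,\gamma)$. Given predictions $\hat f$, let $\hat\Delta(a)=\max_{a'}\hat f(a')-\hat f(a)$. Fix one greedy arm, give every other arm probability $p(a)=1/(K+\gamma\hat\Delta(a))$, and give the remainder to the greedy arm. Then
$$\frac1{p(a)}\le K+\gamma\hat\Delta(a),\qquad\sum_ap(a)\hat\Delta(a)\le\frac K\gamma.\tag{1}$$

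### 2.2 Moment LCB

For a vector $y$, let $\phi(y)=(1,y)^{\otimes m}$. Our target is the matrix
$$M=\sum_h\pi_h\,\phi(\beta_h)\phi(\beta_h)^\top,$$
which has side $D=(d+1)^m$ and rank at most $N$. For a list of $n\le L$ arms $x_1,\dots,x_n$, define
$$X=\begin{pmatrix}1&0&\cdots&0\\0&x_1&\cdots&x_n\end{pmatrix}^{\otimes m}.$$
If $f_i=\beta^\top x_i$, then $X^\top\phi(\beta)=\phi(f)$. The algorithm keeps a positive definite matrix $Q$ and estimates $A=X^\top MX$ by $\hat A=X^\top Q^{-1}X$. Its parameters are
$$P=(L+1)^m,\quad\nu=P^{-2},\quad\delta=\frac1{4NLP^4},\quad\vartheta=\frac\delta{K^mL},$$
$$H=\frac{P^2(10\sigma m^2)^{4m}}\vartheta,\quad\eta=\frac{\vartheta^2}{(8PH)^2},\quad R=\sigma^2mN^{1/m}.$$

> **Algorithm 1: Moment LCB**
>
> Start with $Q=(1+B^2)^{-m}I$. For each user:
> 1. With probability $1/L$, pull uniformly random arms for the whole session and update $Q$ (Section 2.3).
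> 2. Otherwise keep $Q$ fixed and set $\hat f_1=0$. In epoch $j=1,2,\dots$, of length $n_j=2^{j-1}$, play $\mathrm{IGW}(\hat f_j,\gamma_j)$ with $\gamma_j=\sqrt{Kn_j/R}$. Fit $\hat f_{j+1}$ to that epoch's data (Section 2.4).

Step 2 follows FALCON [Simchi-Levi and Xu, 2022], with a new regression procedure.

### 2.3 Learn Moments from Past Users

Define polynomials by $h_0=1$ and
$$h_j(r)=r^j-\sum_{i<j}\binom ji\mathbb E[\varepsilon^{j-i}]\,h_i(r).$$
By induction, $\mathbb Eh_j(f+\varepsilon)=f^j$.

Consider an explored session with mean rewards $f_t$ and observed rewards $r_t$, and build $X$ from the pulled arms. Each entry of $\phi(f)\phi(f)^\top$ is a monomial $\prod_tf_t^{j_t}$. Replacing it by $\prod_th_{j_t}(r_t)$ gives a symmetric matrix $Y$ with $\mathbb E[Y\mid X]=A$. Put $\bar Y=Y\mathbf 1\{\|Y\|_F\le H\}$.

Let $\lambda$ be the top eigenvalue of $\hat A$, with unit eigenvector $v$. We make a LogDet-type update [Kulis et al., 2009]:
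$$Q\leftarrow\begin{cases}Q+Xvv^\top X^\top/\lambda&\text{if }\lambda>4P,\\Q+\eta X(\hat A-\bar Y)X^\top&\text{otherwise.}\end{cases}$$

### 2.4 Leverage the Moments for New Users

A *pseudo-measure* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m$ in $y\in\mathbb R^n$, such that $\tilde{\mathbb E}[q^2]\ge0$ whenever $\deg q\le m$.

**Denoising.** Given $z\in\mathbb R^n$ and an orthogonal projector $\Pi$, consider the semidefinite constraints
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}\|(I-\Pi)\phi(y)\|^2\le\nu,\qquad\tilde{\mathbb E}\big[(\tau-\|y-z\|^2)q^2\big]\ge0\ \ (\deg q\le m-1).\tag{2}$$
Try $\tau=1,2,\dots,\lceil(\|z\|+\sqrt n)^2\rceil+2$. At the first solution found, return $\tilde{\mathbb E}[y]$ clipped to $[-1,1]^n$. Return 0 if none is found.

**Prediction.** Given an epoch's pairs $(x_i,r_i)$, we evaluate the new predictor at an arm $x$ as follows.

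1. Insert $x$ at a uniformly random position in the list of arms.
2. Hide the position of $x$, and hide each other position independently with probability $1/2$.
3. Set $z_i=2r_i$ at visible positions. At hidden positions set $z_i=2\varepsilon_i'$, where $\varepsilon'_i$ is a fresh noise sample.
4. Let $\Pi$ project onto the top $N$ eigenvectors of $\hat A$ for this list, or onto all of them if there are fewer.
5. Denoise $z$ and report the coordinate of $x$.

The random choices are made once per epoch, so the predictor is a fixed function of $x$.

### 2.5 Adversarial Users

With adversarial classes there is no matrix $M$ to estimate. Instead we keep the prediction errors nearly uncorrelated with every linear model. The method combines a polynomial potential [Cesa-Bianchi and Lugosi, 2006] with defensive forecasting [Vovk et al., 2005]. Let $\Lambda=(4L)^{2m}$, $\kappa=1/(L\Lambda)$ and $R'=m\sqrt L\,N^{1/(2m)}$.

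> **Algorithm 2: Calibrated LCB**
>
> Start with $Q=(1+B^2)^{-m}I$, and $z_u=0\in\mathbb R^{d+1}$ for every user. At the $t$-th visit of user $u$, put $w_t=1-t/(2L)$ and $a=z_u^{\otimes m}$.
> 1. For each arm $x$, let $b(y)=w_t\,z_u^{\otimes(m-1)}\otimes(-y,x)$ and $h(y)=a^\top Q^{-1}b(y)$. Predict $1$ if $h(1)\ge0$. Otherwise predict $-1$ if $h(-1)\le0$. Otherwise predict the root of the affine function $h$.
> 2. Pull an arm by IGW with $\gamma=\sqrt{KL/R'}$. For this arm $x$, let $\hat y$ be the prediction, $r$ the reward, $e=r-\hat y$ and $b=b(\hat y)$.
> 3. Let $\ell=a^\top Q^{-1}a+b^\top Q^{-1}b$. If $\ell\le\kappa/9$, add $\kappa(aa^\top+bb^\top)-e(ab^\top+ba^\top)$ to $Q$. Otherwise call the round *large* and add $aa^\top+bb^\top$ to $Q$.
> 4. Add $e\,(-\hat y,x)$ to $z_u$.

## 3 Theoretical Analysis

**Theorem 1.** *In the stochastic setting, Algorithm 1 takes expected time $(\sigma dKL)^{O(m)}$ per round, and*
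$$\mathbb E\,\mathrm{Reg}\le C\sigma\sqrt{UTK\,mN^{1/m}}+d^m(\sigma KL)^{Cm}\ln(2+B).$$
*For standard Gaussian noise and $m=\lceil\ln N\rceil$, the first term is $O(\sqrt{UTK\ln N})$.*

**Theorem 2.** *In the adversarial setting, Algorithm 2 takes time $O(KD^2)$ per round, and*
$$\mathbb E\,\mathrm{Reg}\le CU\sqrt{Km}\,L^{3/4}N^{1/(4m)}+d^m(KL)^{Cm}\ln\big((2+B)U\big).$$

A distribution on $\{\pm1\}^G$ is *$t$-wise uniform* if any $t$ or fewer of its coordinates are independent fair signs. We write $\odot$ for the coordinatewise product.

**Conjecture** [Feldman et al., 2015, Conjecture 1.5]. *Fix an $(r-1)$-wise uniform distribution $\mathcal Q$ on $\{\pm1\}^G$ with full support, and fix $\alpha<r/2$. A sample is a pair $(I,b)$, where $I$ is a uniform tuple of $G$ distinct indices in $[n]$. In the null case $b$ is uniform. In the planted case $b=s_I\odot c$, with $c\sim\mathcal Q$ and a fixed secret $s\in\{\pm1\}^n$. No polynomial-time algorithm using $O(n^\alpha)$ samples decides between the two cases with probability $2/3$ for all $s$ and all large $n$.*

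The original statement concerns mixtures of an arbitrary distribution with the uniform one, which covers every full-support $\mathcal Q$. Feldman et al. prove a version for statistical algorithms. Kothari et al. [2017] prove the corresponding sum-of-squares lower bound for refutation.

Let $G_m(N)$ be the largest $G$ for which some $(2m+1)$-wise uniform distribution on $\{\pm1\}^G$ has at most $N$ support points. When $G$ is a power of two, dual BCH codes need at most $2G^m$ points [Alon et al., 1986]. Hence
$$G_m(N)\ge N^{1/m}/4.$$

A *statistical query learner* with tolerance $\tau$ sees i.i.d. prior users only through queries. A query is a $[0,1]$-valued function of a session, including the rewards of all arms. Its expectation is returned with adversarial error at most $\tau$. The learner then outputs any strategy for a new user.

**Theorem 3.** *Fix $m$, $N$, $L$ and $0<\alpha<m+1$, and let $G=\min\{L,G_m(N)\}$. Consider $K=2$, $B=\sqrt d$ and $T_u=L$, with classes and contexts drawn as in the stochastic setting.*

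*(a) Assume the Conjecture. Let the rewards have Laplace noise or take values $\pm1$, and let $U=\lceil d^\alpha\rceil$. For every polynomial-time algorithm and infinitely many $d$, some instance has $\mathbb E\,\mathrm{Reg}>U\sqrt{GL}/80$.*

*(b) Let the rewards have standard Gaussian or Laplace noise, or take values $\pm1$. Consider any learner making $d^{O(1)}$ statistical queries of tolerance $d^{-\alpha}$. For infinitely many $d$, there are an instance and valid answers for which its expected regret on a new user is at least $\sqrt{GL}/7$.*

### Proof of Theorem 1

We may assume $m\le L$ and $N\le L^m$, since otherwise the bound exceeds $2T$. All parameters in Section 2.2 and their inverses are then at most $(\sigma KL)^{O(m)}$. We will use the inequality
$$\ln\det(I+E)\ge\operatorname{Tr}E-\|E\|_F^2\qquad\text{for symmetric }E\text{ with }\|E\|_F\le\tfrac12.\tag{3}$$

The first lemma is the main step.

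**Lemma 1.** *Let $f\in[-1,1]^n$ with $n\le L$. Let $\Pi$ have rank at most $N$ and satisfy $\|(I-\Pi)\phi(f)\|^2\le\nu/2$. Let $z=f+\xi$, where the $\xi_i$ are independent and symmetric, with $\mathbb E\xi_i^{2j}\le(2j-1)!!\,s^{2j}$ for $j\le m$ and some $s\ge1$. Then the denoiser's output satisfies*
$$\mathbb E\|\hat f-f\|^2\le Cs^2mN^{1/m}.$$

*Proof.* Write $\omega(y)=1+\|y-f\|^2$ and $\ell(y)=\langle\xi,y-f\rangle$.

*Step 1: one pseudo-measure dominates all others.* Let $\mathcal X$ be the set of pseudo-measures satisfying
$$\tilde{\mathbb E}\|(I-\Pi)\phi(y)\|^2\le\nu\,\tilde{\mathbb E}[1],\qquad\tilde{\mathbb E}[\omega^m]\le1.$$
This set is convex and does not depend on $\xi$. It is compact because $\omega^m=\|\phi(y-f)\|^2$. Its members have $\tilde{\mathbb E}[1]\le1$, because $\omega^m-1$ is a sum of squares.

Write $\Gamma=\tilde{\mathbb E}[\phi\phi^\top]$. As in optimal design [Kiefer and Wolfowitz, 1960], choose $\bar{\mathbb E}\in\mathcal X$ to maximize $\ln\det(\Gamma+\nu I)$, and call its matrix $\bar\Gamma$. The eigenvalues of $\bar\Gamma$ beyond the top $N$ sum to at most $\operatorname{Tr}((I-\Pi)\bar\Gamma)\le\nu$. First-order optimality therefore gives, for every member of $\mathcal X$,
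$$\operatorname{Tr}\big((\bar\Gamma+\nu I)^{-1}\Gamma\big)\le\operatorname{Tr}\big((\bar\Gamma+\nu I)^{-1}\bar\Gamma\big)\le N+1.$$
Hence $\Gamma\preceq(N+1)(\bar\Gamma+\nu I)$.

We have $\ell^m=\langle w,\phi(y)\rangle$ with $w=(-\langle\xi,f\rangle,\xi)^{\otimes m}$. So every member of $\mathcal X$ satisfies
$$\tilde{\mathbb E}[\ell^{2m}]\le Z:=(N+1)\big(\bar{\mathbb E}[\ell^{2m}]+\nu\|w\|^2\big).\tag{4}$$

Averaging $\ell^{2m}$ over $\xi$ leaves only monomials that are squares in $y-f$. Their coefficients are at most those obtained for $N(0,s^2)$ noise. Thus
$$\mathbb E_\xi\,\bar{\mathbb E}[\ell^{2m}]\le(2m-1)!!\,s^{2m}\,\bar{\mathbb E}\|y-f\|^{2m}\le(ms^2)^m.$$
Also $\|w\|^2\le(n+1)^m\|\xi\|^{2m}$, so $\nu\,\mathbb E\|w\|^2\le(ms^2)^m$. By Jensen's inequality, $\theta=1+Z^{1/m}$ satisfies $\mathbb E\theta\le5ms^2N^{1/m}$.

*Step 2: the program is solved.* Suppose $\tau\ge\|\xi\|^2+1$. The point mass at $f$ satisfies both inequalities in (2) with slack. The uniform distribution on a small cube around $f$ is then strictly feasible, with a margin of polynomial bit length. The constraints bound all the moments, so the ellipsoid method finds a solution in polynomial time. Hence the solution used has $\tau\le\|\xi\|^2+2$.

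*Step 3: every such solution is close to $f$.* Let $\mu_j=\tilde{\mathbb E}[\omega^j]\ge1$. Since $\tilde{\mathbb E}/\mu_m\in\mathcal X$, inequality (4) gives $\tilde{\mathbb E}[a^m]\le\mu_m$ for $a=\ell^2/\theta$. The polynomial
$$a^m+(m-1)\omega^m-ma\omega^{m-1}=(a-\omega)^2\sum_{j=0}^{m-2}(j+1)a^{m-2-j}\omega^j$$
is a sum of squares of degree at most $2m$. Therefore $\tilde{\mathbb E}[a\omega^{m-1}]\le\mu_m$.

Next,
$$\tau-\|y-z\|^2=(\tau-\|\xi\|^2+1)+2\ell-\omega.$$
Apply the last constraint of (2) to the sum of squares $\omega^{m-1}$. Since $a/2+2\theta-2\ell$ is a square, we obtain
$$\mu_m\le3\mu_{m-1}+2\tilde{\mathbb E}[\ell\omega^{m-1}]\le(3+2\theta)\mu_{m-1}+\mu_m/2.$$
So $\mu_m/\mu_{m-1}\le6+4\theta$.

For $1\le j<m$ and all real $t$ we have $\tilde{\mathbb E}[\omega^{j-1}(\omega-t)^2]\ge0$. This gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$, so the ratios $\mu_j/\mu_{j-1}$ are nondecreasing. Consequently
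$$\|\tilde{\mathbb E}[y]-f\|^2\le\tilde{\mathbb E}\|y-f\|^2\le\mu_1\le6+4\theta.$$
Clipping cannot increase the error. Taking expectations completes the proof. ∎

Call a list of contexts *missed* if some choice of one arm from each context makes an entry of $\hat A-A$ exceed $\delta$ in absolute value. Given the past and $\mathcal D_u$, let $q_u$ be the probability that $T_u$ i.i.d. contexts from $\mathcal D_u$ are missed under the current $Q$. Shorter i.i.d. lists are missed with probability at most $q_u$.

**Lemma 2.** *The matrix $Q$ stays positive definite, and*
$$\sum_u\mathbb Eq_u\le8U/L^2+d^m(\sigma KL)^{Cm}\ln(2+B).$$

*Proof.* We first bound the truncation bias. Let $s=1+\sigma\sqrt{2m}$, which bounds the $L^{4m}$ norm of a reward. The recursion for $h_j$ shows that $a_j=\|h_j(r)\|_{L^2}/s^j$ satisfies $a_j\le1+\sum_{i<j}\binom jia_i$. By induction, $a_j\le(4m)^j$ for $j\le2m$. Hence $\mathbb E[\|Y\|_F^2\mid X]\le P^2(10\sigma m^2)^{4m}$, and
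$$\|\mathbb E[\bar Y\mid X]-A\|_F\le\vartheta.$$

Let $M'=M+(\vartheta/P)I$, and define the potential
$$\Psi=\operatorname{Tr}(QM')-\ln\det Q.$$
For every $Q\succ0$ we have $\Psi\ge D+\ln\det M'\ge-D\ln(P/\vartheta)$. Initially $\Psi\le1+D+Dm\ln(1+B^2)$. Let $\bar\Psi$ be the difference between these two bounds.

Consider an explored user, and put $F=\hat A-A$ and $A'=X^\top M'X$. Since $\|X\|_F^2\le P$ and $\operatorname{Tr}A\le P$, we have $\|A'-A\|_F\le\vartheta$ and $\|A'\|_{\rm op}\le2P$.

If $\lambda>4P$, the potential changes by $v^\top A'v/\lambda-\ln2<-0.19$.

Otherwise $\|\hat A-\bar Y\|_F\le2H$. The matrix $E=\eta Q^{-1/2}X(\hat A-\bar Y)X^\top Q^{-1/2}$ then has $\|E\|_F\le8\eta PH\le1/2$, so $Q$ stays positive definite. By (3), the potential changes by at most
$$\eta\langle\hat A-\bar Y,\,A'-\hat A\rangle+\eta\vartheta^2.$$
Given $X$, the mean of the inner product is at most $-\|F\|_F^2+2\vartheta\|F\|_F+\vartheta^2\le-\|F\|_F^2/2+3\vartheta^2$.

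In both cases, the conditional mean change is at most
$$-\tfrac12\eta\delta^2\,\mathbf 1\{\|F\|_F>\delta\}+4\eta\vartheta^2.$$

An entry of $F$ involves at most $2m$ rounds. If the contexts are missed, uniformly random arms therefore give $\|F\|_F>\delta$ with probability at least $K^{-2m}$. Each user is explored with probability $1/L$. Summing over users gives
$$\sum_u\mathbb Eq_u\le\frac{8K^{2m}\vartheta^2U}{\delta^2}+\frac{2LK^{2m}\bar\Psi}{\eta\delta^2},$$
which is the claimed bound. ∎

**Lemma 3.** *Condition on the past, on $\mathcal D_u$ and on $c_u=c$. If $q_u\le1/L$ and $\pi_c\ge1/(NL)$, then step 2 of Algorithm 1 has expected regret at most $C\sqrt{KRT_u}$.*

*Proof.* Write $f(x)=\beta_c^\top x$, and also write $f$ for its vector of values on a list of arms.

*Step 1: the subspace.* Suppose a list of contexts is not missed. For any choice of arms, $\|\hat A-A\|_{\rm op}\le P\delta$. Let $\Pi^*$ be a projector of the same rank as $\Pi$ whose range contains that of $A$. Then
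$$\operatorname{Tr}((I-\Pi)A)\le\operatorname{Tr}((I-\Pi)\hat A)+P^2\delta\le\operatorname{Tr}((I-\Pi^*)\hat A)+P^2\delta\le2P^2\delta.$$
Since $A\succeq\pi_c\phi(f)\phi(f)^\top$, it follows that $\|(I-\Pi)\phi(f)\|^2\le2NLP^2\delta=\nu/2$.

*Step 2: the prediction error.* Consider an epoch $j$ that is followed by another round, so $n:=n_j+1\le T_u$. Condition on the earlier epochs and on the random choices defining $\hat f_j$. The arms pulled in epoch $j$ are then i.i.d.

Imagine an experiment with $n$ such arms and their rewards, in which every position is hidden independently with probability $1/2$. Given the arms, $z_i-f_i$ is distributed as $\pm f_i+2\varepsilon$ with an independent fair sign. These errors are independent and satisfy the hypothesis of Lemma 1 with $s^2=5\sigma^2$. Missed lists contribute at most $4nq_u\le4$ to the expected squared error. The total expected squared error is therefore at most $CR$.

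Now pick a uniform position and condition on its being hidden, an event of probability $1/2$. This reproduces exactly the prediction procedure of Section 2.4 at a fresh arm. Let $p_j$ be the IGW distribution of epoch $j$. For a fresh context, the quantity
$$W_j=\sum_ap_j(a)\big(\hat f_{j+1}(a)-f(a)\big)^2$$
thus satisfies $\mathbb EW_j\le CR/n_j$.

*Step 3: the regret.* For a context with true gaps $\Delta(a)$ and predicted gaps $\hat\Delta_j(a)$, define
$$\zeta_j=\max_a\big(|\hat f_j(a)-f(a)|-\Delta(a)/4\big)\ge0.$$
Comparing an arm with the greedy arm and with the best arm gives
$$\hat\Delta_j(a)\le\tfrac54\Delta(a)+2\zeta_j,\qquad\Delta(a)\le\tfrac43\big(\hat\Delta_j(a)+2\zeta_j\big).\tag{5}$$
By AM–GM, (1) and (5),
$$|\hat f_{j+1}(a)-f(a)|\le2\gamma_jW_j+\frac1{8\gamma_jp_j(a)}\le2\gamma_jW_j+\frac K{8\gamma_j}+\frac{5\Delta(a)}{32}+\frac{\zeta_j}4.$$
Hence $\mathbb E\zeta_{j+1}\le C\sqrt{KR/n_j}+\mathbb E\zeta_j/4$. Since $\zeta_1\le1$, induction gives $\mathbb E\zeta_j\le C\sqrt{KR/n_j}$.

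By (1) and (5), a round in epoch $j$ costs at most $\frac43(K/\gamma_j+2\mathbb E\zeta_j)\le C\sqrt{KR/n_j}$. Round $t$ lies in an epoch with $n_j>t/2$. Summing over $t$ proves the lemma. ∎

We now combine the lemmas. Any session costs at most $2L$.

- Exploration costs at most 2 per user in expectation.
- Classes with $\pi_c<1/(NL)$ have total probability at most $1/L$, so they also cost at most 2 per user.
- Users with $q_u>1/L$ cost at most $2L^2\sum_u\mathbb Eq_u$. By Lemma 2, this is at most $16U$ plus the additive term of the theorem.
- The remaining sessions cost at most $C\sum_u\sqrt{KRT_u}\le C\sqrt{KRUT}$, by Lemma 3.

The terms of order $U$ are absorbed by the last bound. All matrices and programs have size polynomial in $D$ and $P$, which gives the running time. ∎

### Proof of Theorem 2

We may assume $N\le L^m$, since otherwise the bound is trivial.

*Step 1: few rounds are large.* The prediction rule ensures $e\,a^\top Q^{-1}b\le0$ for every reward in $[-1,1]$. In a round that is not large, let $E$ be the update multiplied by $Q^{-1/2}$ on both sides. Then $\operatorname{Tr}E\ge\kappa\ell$ and $\|E\|_F\le3\ell\le1/3$. So $Q$ stays positive definite, and by (3) its log-determinant changes by at least $\kappa\ell-9\ell^2\ge0$.

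A large round increases the log-determinant by at least $\ln(1+\kappa/9)\ge\kappa/18$. Also $\|a\|,\|b\|\le(3L)^m$, so every round adds at most $6(3L)^{2m}$ to $\operatorname{Tr}Q$. The number of large rounds is therefore at most
$$n_0=\frac{18D}\kappa\ln\Big((1+B^2)^m\big(1+6UL(3L)^{2m}\big)\Big).$$

*Step 2: a moment bound for each class.* Fix a class vector $\beta$ and let $v=\phi(\beta)$. For any user, of any class, let $S_{u,t}=\langle(1,\beta),z_u\rangle$ after their $t$-th visit. The increment $\iota=e(\beta^\top x-\hat y)$ satisfies $|\iota|\le4$, and
$$e\langle v,a\rangle\langle v,b\rangle=w_tS_{u,t-1}^{2m-1}\iota,\qquad\langle v,a\rangle^2,\ \langle v,b\rangle^2\le\Lambda.$$
Initially $v^\top Qv\le1$, and at the end $v^\top Qv\ge0$. We expand the updates and bound the term of each large round by $2\Lambda$. This gives
$$\sum_{u,t}w_tS_{u,t-1}^{2m-1}\iota\le1+U+3n_0\Lambda.\tag{6}$$

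By Taylor's theorem,
$$(S+\iota)^{2m}\le S^{2m}+2mS^{2m-1}\iota+32m^2(|S|+4)^{2m-2}.$$
The last term is at most $S^{2m}/(2L)$ when $|S|\ge12m\sqrt L$, and at most $(256m^2L)^m/L$ otherwise. Since $w_{t-1}=w_t+1/(2L)$, we get
$$w_tS_{u,t}^{2m}\le w_{t-1}S_{u,t-1}^{2m}+2mw_tS_{u,t-1}^{2m-1}\iota+(256m^2L)^m/L.$$
Sum this over all rounds, and use $w_t\ge1/2$ and (6). The final values $S_u(\beta)$ satisfy
$$\sum_uS_u(\beta)^{2m}\le U(Cm^2L)^m+V,\qquad V=Cm(n_0+1)\Lambda.$$

*Step 3: the regret.* Add these inequalities over the $N$ classes, and keep only each user's own class. The inequalities of Hölder and Young give
$$\sum_u|S_u(\beta_{c_u})|\le CUR'+NV.$$
For the user's own class, the conditional mean of $\iota$ is the squared prediction error. So $CUR'+NV$ also bounds the expected total squared prediction error.

We finish as in Foster and Rakhlin [2020]. In one round, let $g(a)$ be the prediction for arm $a$ minus its true mean, and let $a^*$ be the best arm. By (1) and AM–GM, the expected regret of the round is
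$$\sum_ap(a)\big(\hat\Delta(a)+g(a)\big)-\hat\Delta(a^*)-g(a^*)\le\frac{2K}\gamma+2\gamma\sum_ap(a)g(a)^2.$$
Thus $\mathbb E\,\mathrm{Reg}\le2KUL/\gamma+2\gamma(CUR'+NV)$, which is the stated bound. The running time follows by maintaining $Q^{-1}$ under rank-two updates. ∎

### Proof of Theorem 3

*The instances.* Let $\mathcal C$ be a $(2m+1)$-wise uniform distribution on $\{\pm1\}^G$ with at most $N$ support points. One exists because deleting coordinates preserves both properties. Put $d=Gn$ and $\rho=\frac14\sqrt{G/L}$, and index the standard basis as $e_{g,i}$.

For a secret $s\in\{\pm1\}^n$, the classes are
$$\beta_c=\rho\sum_{g\in[G]}\sum_{i\in[n]}c_gs_i\,e_{g,i},\qquad c\sim\mathcal C.$$
Each user has a uniform tuple $I=(i_1,\dots,i_G)$ of distinct indices. Each round draws a uniform $g\in[G]$ and offers the two arms $\pm e_{g,i_g}$. Their means are $\pm\rho\theta_g$, where $\theta=c\odot s_I$. In the *null model*, $\theta$ is instead uniform and independent for each user.

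Let $P_+$ and $P_-$ be the reward laws with means $\rho$ and $-\rho$. In all three reward models, negation swaps these laws, and $\mathrm{KL}(P_+\|P_-)\le3\rho^2$.

In the null model, the only information about $\theta_g$ comes from this user's earlier rounds with the same $g$. Their expected number is at most $L/G$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the observations under $\theta_g=1$ and $\theta_g=-1$ is at most $\sqrt{3/32}<1/3$. So in the null model every strategy has, per user,
$$\text{expected reward}\le\rho L/3,\qquad\text{expected regret}\ge2\rho L/3.\tag{7}$$

*Part (a).* Let $\mathcal Q$ be $\mathcal C$ with each sign flipped independently with probability $p=3^{-L}$. This distribution has full support and is $(2m+1)$-wise uniform, so the Conjecture applies with $r=2m+2$. A sample $(I,b)$ has $b$ equal to a noisy copy of $\theta$, in both the planted and the null case.

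We turn each sample into one user. Draw the $L$ values of $g$. If $g$ occurs $k$ times, draw $k$ observations from
$$\mathcal K_{b_g}=\frac{(1-p)P_{b_g}^{\otimes k}-pP_{-b_g}^{\otimes k}}{1-2p}.$$
For Laplace noise and for $\pm1$ rewards, the likelihood ratio of one observation is at least $3/5$. Since $(3/5)^L\ge p/(1-p)$, the measure $\mathcal K_{b_g}$ is a probability distribution. It does not depend on $n$ and can be sampled by rejection. Moreover,
$$(1-p)\mathcal K_{\theta_g}+p\,\mathcal K_{-\theta_g}=P_{\theta_g}^{\otimes k}.$$
As the reward, return the next observation for $g$, multiplied by the sign of the pulled arm. This simulates the instance with secret $s$, or the null model, exactly.

Suppose an algorithm has expected regret at most $\rho LU/20=U\sqrt{GL}/80$ on all these instances, for all large $d$. Run it on $U=O(n^\alpha)$ simulated users. Answer "planted" if its total reward exceeds $0.4\rho LU$.

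In the planted case, Markov's inequality gives $\mathrm{Reg}\le\rho LU/2$ with probability at least $0.9$. The total reward is then at least $\rho LU/2$, up to noise of variance $O(LU)$.

In the null case, (7) holds conditionally on the earlier users. The total reward is then at most $\rho LU/3$, up to a martingale of variance $O(L^2U)$.

By Chebyshev's inequality, the test is correct with probability at least $0.9-o(1)$ in both cases. This contradicts the Conjecture.

*Part (b).* We use the hypercontractivity method of Feldman et al. [2015]. Averaging a query over the rest of the session gives a function $\psi_I(\theta)\in[0,1]$. Its planted mean minus its null mean is
$$F(s)=\sum_{S\subseteq[G],\ |S|\ge2m+2}\mathbb E_{\mathcal C}\Big[\prod_{g\in S}c_g\Big]\ \mathbb E_I\Big[\hat\psi_I(S)\prod_{g\in S}s_{i_g}\Big],$$
where the Fourier coefficients satisfy $|\hat\psi_I(S)|\le1$.

In the term for $S$, each monomial in $s$ has degree $|S|$ and a coefficient of absolute value at most $\binom n{|S|}^{-1}$. For uniform $s$, Parseval's identity therefore gives $\|F\|_2=O(n^{-(m+1)})$.

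Since $\deg F\le G$, hypercontractivity gives $\|F\|_q\le(q-1)^{G/2}\|F\|_2$ for all $q\ge2$ [O'Donnell, 2014]. As $\alpha<m+1$, the probability that $|F(s)|>d^{-\alpha}$ is smaller than every inverse polynomial in $d$.

Fix the learner's random seed, and answer each query with its null mean whenever that answer is valid. By a union bound, all of these answers are valid for a $1-o(1)$ fraction of secrets. For those secrets the learner outputs one and the same strategy.

For uniform $s$, a new user's $\theta$ is uniform and independent of $I$. By (7), the regret averaged over secrets is at least $2\rho L/3-o(1)=\sqrt{GL}/6-o(1)$. Some secret attains this average. ∎

### Comparison of the bounds

**Corollary.** *Assume the Conjecture. Let $K=2$, $B=\sqrt d$, $T_u=L$ and $U=\lceil d^\alpha\rceil$, and let $d\to\infty$ with the other parameters fixed.*

1. *Suppose $m<\alpha<m+1$. In the stochastic setting with Laplace noise, the optimal regret per user among polynomial-time algorithms is*
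$$\Theta\Big(\sqrt{L\min\{L,N^{1/m}\}}\Big),$$
*with constants depending only on $m$.*
2. *Suppose $m<\alpha<m+1$ and $0<\epsilon<1/80$. In the adversarial setting, the session length that polynomial-time algorithms need for average regret $\epsilon$ per round is $\Theta(N^{1/m})$, with constants depending only on $m$ and $\epsilon$.*
3. *For every constant $C_0$ there is $a>0$ such that the following holds for large $N$. With Laplace noise or $\pm1$ rewards, polynomial-time algorithms can have regret $C_0\sqrt{L\ln N}$ per user for all $L$ only if $\alpha\ge a\ln N$.*

*Proof.* For $\alpha>m$, the additive terms in Theorems 1 and 2 are $o(U)$. Parts 1 and 2 follow from these theorems, Theorem 3(a) and the bound $G_m(N)\ge N^{1/m}/4$.

For part 3, take $m=\lfloor a\ln N\rfloor$. The Gilbert–Varshamov construction gives a $(2m+1)$-wise uniform distribution on at most $N$ points whenever $\sum_{i\le2m}\binom Gi\le N/2$. For small $a$ and large $N$, this yields
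$$G_m(N)\ge\big\lfloor(2m/e)(N/2)^{1/(2m)}\big\rfloor\ge(a/4)\,e^{1/(2a)}\ln N.$$
Choose $a$ so that this exceeds $(80C_0)^2\ln N$, and apply Theorem 3(a) with $L=G_m(N)$. ∎

Table 1 places these results beside earlier guarantees.

| Method | Regret per user | Number of users | Time | Main conditions |
|---|---|---|---|---|
| Individual LinUCB | $\tilde O(d\sqrt L)$ | any | polynomial | sub-Gaussian noise |
| LCB | $O(\sqrt{KL\ln N})$ | instance-dependent | polynomial | those of Spectral Experts |
| SquareCB, exhaustive | $O(\sqrt{KL\ln N})$ | $\tilde O(Nd)$ | exponential | bounded rewards |
| Theorem 1 | $O(\sigma\sqrt{KLmN^{1/m}})$ | $\tilde O(d^m(\sigma KL)^{O(m)})$ | $(\sigma dKL)^{O(m)}$ | stochastic setting |
| Theorem 2 | $O(\sqrt{Km}\,L^{3/4}N^{1/(4m)})$ | $\tilde O(d^m(KL)^{O(m)})$ | $O(KD^2)$ | adversarial setting |
| Theorem 3(a) | $\Omega(\sqrt{L\min\{L,N^{1/m}\}})$ | $d^\alpha$, $\alpha<m+1$ | any polynomial | Conjecture; $K=2$; Laplace or $\pm1$ |

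*Table 1: Expected regret per user, for sessions of length $L$.*

The lower bound does not contradict the analysis of LCB, because the hard instances violate the conditions of Spectral Experts. Each user sees only their own few coordinates. Products of at most $2m+1$ mean rewards in a session then have expectations that do not depend on the secret.

## 4 Conclusion

We have related the number of prior users to the benefit that an efficient algorithm can draw from latent classes when contexts are user-specific. Going from about $d^m$ to about $d^{m+1}$ users lowers the effective number of classes from $N^{1/m}$ to $N^{1/(m+1)}$. Under the planted satisfiability conjecture, this tradeoff is exact for two arms and Laplace noise. With bounded rewards, exponential-time algorithms reach $\ln N$ after only $\tilde O(Nd)$ users.

Several questions remain open. We have not shown that the dependence on $K$, or the rate $L^{3/4}$ in the adversarial setting, is optimal. The lower bounds use class vectors whose norm grows as $\sqrt d$, and for Gaussian noise they cover only statistical query learners. The factors $(KL)^{O(m)}$ are large, and we report no experiments.
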